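# Chambolle–Pock method and the regularization path: a sharp approximation factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averaged iterate $s^k$ of the Chambolle–Pock method for $\min\{g(x): Ax=b\}$ can be read as an approximate minimizer of $F_\rho=g+\frac\rho2\|A\cdot-b\|^2$, where $\rho$ is the sum of the dual steps. In the first part of the paper we determine how good this approximation is for nonnegative convex $g$. For the Bregman iteration and the inverse scale space flow, the average is always within the factor $C_*=1.1776\ldots$ of the optimal value. Neither feasibility nor a Lagrange multiplier is needed. The Chambolle–Pock method obeys the same bound up to an explicit error. For fixed $\rho$ and a fixed product of the steps, this error is $O(k^{-2/3})$ if $g$ attains its minimum and $F_\rho$ is coercive. The constant $C_*$ is optimal for all three methods, already for the nonnegative lasso with two observations. For seminorms, the optimal constant for the flow and for the limit of the Chambolle–Pock method lies between $1.12$ and $9/8$.

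In the second part we show that, without weight decay and as the initialization vanishes, the averaged training trajectory of a diagonal linear network solves the lasso within the factor $9/8$. No monotonicity of the lasso path is assumed. We also show that anchoring brings the factor of the Chambolle–Pock method arbitrarily close to one.

**2020 Mathematics Subject Classification:** 49M29, 65K10, 65J20, 90C25

**Keywords:** primal-dual algorithms, regularization path, penalty method, Bregman iteration, inverse scale space, lasso

## 1 Introduction

Consider the family of problems
$$\min_x\ F_\rho(x):=g(x)+\rho f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad \rho>0,\tag{1}$$
where

- $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $L=\|A^*A\|$;
- $g:\mathbb R^n\to[0,+\infty]$ is a proper lower semicontinuous (l.s.c.) convex function.

The solutions of (1) form the regularization path. Its formal endpoint is the problem $\min\{g(x):Ax=b\}$, whose optimal value we denote by $g_*$. For this constrained problem, the primal-dual algorithm (PDA) of Chambolle and Pock [7], started with $y^0=0$ and $x^{-1}=x^0$, is
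$$\begin{aligned}y^{k+1}&=y^k+\sigma\big(A(2x^k-x^{k-1})-b\big)\\ x^{k+1}&=\operatorname{prox}_{\tau g}(x^k-\tau A^*y^{k+1}),\end{aligned}\qquad \tau\sigma L\le1.\tag{2}$$

Malitsky [12] recognized (2) as Tseng's method [18] with a growing penalty. For $s^k=(x^1+\dots+x^k)/k$ he proved $F_{\sigma k}(s^k)\le g_*+O(1/k)$, and he proposed to regard $s^k$ as an approximate minimizer of $F_{\sigma k}$. If this is right, one run of PDA sweeps out the whole path.

However, $g_*$ may be far above $\min F_{\sigma k}$, or infinite. The later version [13] shows that, if a saddle point $(x^*,y^*)$ exists, then
$$F_{\sigma k}(s^k)-\min F_{\sigma k}\le\frac{\|x^0-x^*\|^2}{2\tau k}+\frac{\|y^*\|^2}{2\sigma k}.$$
At a given point $\rho=\sigma k$ of the path, the last term does not depend on how many iterations we spend to get there. For noisy ill-conditioned data it can be enormous. So we ask: *how far from optimal can $F_\rho(s^k)$ actually be?*

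**Contribution.** The answer is governed by the unique root $C_*=1.1776\ldots$ in $(1,2)$ of
$$2C\ln\frac{C}{2(C-1)}+C=4.\tag{3}$$
We first treat two limiting forms of PDA: the Bregman iteration with arbitrary steps, and the inverse scale space flow. Their averages satisfy $F_\rho(s)\le C_*\inf F_\rho$ for all data in (1) (Theorem 1).

For PDA itself we prove a nonasymptotic bound with the same leading constant (Theorem 4). Suppose that $g$ attains its minimum and $F_\rho$ is coercive. With $\rho=\sigma k$ and $\tau\sigma$ fixed, the bound gives
$$F_\rho(s^k)\le C_*\min F_\rho+O(k^{-2/3}),$$
and no smaller constant works (Theorem 5). Thus PDA does not track the path exactly, however slowly it is run, but in the limit it loses less than $18\%$.

If $g$ is a seminorm, such as the $\ell_1$ norm, total variation or the nuclear norm, the worst loss for the flow and for this limit of PDA is between $12\%$ and $12.5\%$ (Theorems 2, 3 and 5). We do not determine it exactly. The upper bound carries over to diagonal linear networks without weight decay, as the initialization vanishes (Theorem 6). Finally, an anchored PDA with parameter $a>1$ achieves the factor $a^2/(a^2-1)$, up to an additive term (Theorem 7).

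**Related work.** For $A=I$ and one-homogeneous $g$, conditions under which the inverse scale space flow and the path determine each other are given in [5]. Under a source condition, the averaged flow [2] and early-stopped PDA [14] satisfy error bounds of the same type as the solutions of (1). Gradient flow is compared with ridge regression in terms of statistical risk in [1]. In [16], the loss of gradient and mirror descent is bounded by explicitly regularized objectives.

The closest work is by Berthier [3]. He proves that averaged diagonal linear networks solve the lasso in the limit when a rescaled lasso path is coordinatewise monotone. Otherwise he obtains an additive error involving a measure of nonmonotonicity and a data-dependent constant. His examples show relative gaps below $4\%$. His results allow weight decay and ours do not, but our factor is independent of the data and the dimension.

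**Paper outline.** Section 2 contains the notation and the lemma from which $C_*$ arises. Section 3 gives upper and lower bounds for the two limiting methods, and Section 4 deals with PDA. Diagonal linear networks and anchoring are the subjects of Sections 5 and 6.

## 2 Preliminaries

Define the Lagrangian and the dual function by
$$\mathcal L(x,y)=g(x)+\langle y,Ax-b\rangle,\qquad d(y)=\inf_x\mathcal L(x,y).$$
The function $d$ is concave and upper semicontinuous, and $\partial d$ denotes its superdifferential. We have
$$d(0)\ge0,\qquad d(y)\le g(u)+\langle Au-b,y\rangle\quad\forall u,y.\tag{4}$$

A *dual flow* is a curve $y\in W^{1,2}(0,\rho;\mathbb R^m)$ with $y(0)=0$ and $y'(t)\in\partial d(y(t))$ for a.e. $t$. It is unique, since $-\partial d$ is monotone.

We use the chain rule [4, Lemme 3.3]: if $\varphi$ is proper l.s.c. convex, $y\in W^{1,2}$, $\xi\in L^2$ and $\xi\in\partial\varphi(y)$ a.e., then $\varphi\circ y$ is absolutely continuous with derivative $\langle\xi,y'\rangle$. Along a dual flow, therefore,
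$$\ell(t):=d(y(t))=d(0)+\int_0^t\|y'\|^2.\tag{5}$$

Replacing $(A,b)$ by $\sqrt\rho\,(A,b)$ turns $F_\rho$ into $F_1$ and the dual flow into $y(\rho t)/\sqrt\rho$. The mean value of $\ell$ is unchanged, so statements about flows reduce to $\rho=1$.

For $\alpha\in(1,2]$ put
$$\beta(\alpha)=\frac{\alpha^2}2\ln\frac{\alpha}{2(\alpha-1)}+\frac{\alpha^2}4 .$$
The function $\beta(\alpha)/\alpha^2-1/\alpha$ has derivative $\frac{\alpha-2}{2\alpha^2(\alpha-1)}$ and decreases from $+\infty$ to $-1/4$. Hence $\beta$ has exactly one fixed point, which is the number $C_*$ in (3).

The next lemma is proved by taking a weighted sum of its hypotheses, in the spirit of performance estimation [9].

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_k>0$ have sum $\rho$, and let $y^0=0$, $y^j=y^{j-1}+\sigma_jv^j$. Suppose that numbers $\ell_0,\dots,\ell_k,G$ and a vector $r$ satisfy*
$$\ell_0\ge0,\qquad \ell_j-\ell_{j-1}\ge\sigma_j\|v^j\|^2\ \ (j\ge1),\qquad \ell_j\le G+\langle r,y^j\rangle\ \ (j\ge0).$$
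*Then for every $\alpha\in(1,2]$,*
$$S:=\frac1\rho\sum_{j=1}^k\sigma_j\Big(\ell_j-\frac{\sigma_j}2\|v^j\|^2\Big)\le\alpha G+\beta(\alpha)\frac\rho2\|r\|^2.$$

*Proof.* Passing to $\sigma_j/\rho$, $\sqrt\rho\,v^j$ and $\sqrt\rho\,r$, we may assume $\rho=1$. On $[0,1)$ define
$$\nu(t)=\min\{\alpha,2-2t\},\qquad M(t)=\nu(t)-1+t>0.\tag{6}$$
The function $\nu^2/(4M)$ equals $\frac{\alpha^2}{4(\alpha-1+t)}$ for $t\le1-\frac\alpha2$ and $1-t$ afterwards. It is $C^1$ and convex, and its integral is $\beta(\alpha)/2$.

Let $t_j=\sigma_1+\dots+\sigma_j$ and $\delta_j=\ell_j-\ell_{j-1}$. Let $\nu_j,M_j$ be the values of $\nu,M$ at the midpoint of $[t_{j-1},t_j]$, and set $\nu_0=\alpha$, $\nu_{k+1}=0$. Multiply $\ell_j\le G+\langle r,y^j\rangle$ by $\nu_j-\nu_{j+1}\ge0$ and sum over $j=0,\dots,k$:
$$\alpha\ell_0+\sum_{j=1}^k\nu_j\delta_j\le\alpha G+\sum_{j=1}^k\sigma_j\nu_j\langle r,v^j\rangle .$$
Note that $\nu_j=\min\{\alpha,(1-t_{j-1})+(1-t_j)\}\ge1-t_{j-1}$. Since $\delta_j\ge\sigma_j\|v^j\|^2$ and $\ell_0\ge0$, we obtain
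$$\begin{aligned}S&=\ell_0+\sum_j(1-t_{j-1})\delta_j-\sum_j\frac{\sigma_j^2}2\|v^j\|^2\le\ell_0+\sum_j\nu_j\delta_j-\sum_j\sigma_jM_j\|v^j\|^2\\&\le\alpha G+\sum_j\sigma_j\big(\nu_j\langle r,v^j\rangle-M_j\|v^j\|^2\big)\le\alpha G+\|r\|^2\sum_j\sigma_j\frac{\nu_j^2}{4M_j}.\end{aligned}$$
The last sum is a midpoint rule for a convex function, so it is at most $\beta(\alpha)/2$. $\square$

## 3 Bregman iteration and inverse scale space flow

### 3.1 Problem description

The Bregman iteration [15], or method of multipliers [17], starts from $y^0=0$ and sets
$$x^j\in\operatorname{argmin}_x\{\mathcal L(x,y^{j-1})+\sigma_jf(x)\},\qquad y^j=y^{j-1}+\sigma_j(Ax^j-b).\tag{7}$$
Its continuous form is the inverse scale space flow [6]. By a solution on $[0,\rho]$ we mean $x\in L^2(0,\rho;\mathbb R^n)$ such that
$$y(t)=\int_0^t(Ax-b),\qquad -A^*y(t)\in\partial g(x(t))\quad\text{for a.e. }t.\tag{8}$$
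We write $s(\rho)=\frac1\rho\int_0^\rho x$.

The inclusion in (8) says that $x(t)$ minimizes $\mathcal L(\cdot,y(t))$. So $y$ is the dual flow and $\ell=g(x)+\langle y,y'\rangle$. Since $y(\rho)=\rho(As(\rho)-b)$, Jensen's inequality gives
$$\rho F_\rho(s(\rho))\le\int_0^\rho g(x)+\tfrac12\|y(\rho)\|^2=\int_0^\rho\ell .\tag{9}$$
Equality holds if $g$ is affine on a convex set containing the trajectory.

**Theorem 1.** *Let either $s=\frac1\rho\sum_{j=1}^k\sigma_jx^j$ with $\rho=\sum_{j=1}^k\sigma_j$ and $(x^j)$ generated by (7), or $s=s(\rho)$ for a solution of (8). Then*
$$F_\rho(s)\le\alpha g(u)+\beta(\alpha)\rho f(u)\qquad\forall u\in\mathbb R^n,\ \alpha\in(1,2].$$
*In particular, $F_\rho(s)\le C_*\inf F_\rho$.*

*Proof.* Take $u\in\operatorname{dom}g$, $G=g(u)$ and $r=Au-b$.

For (7), put $v^j=Ax^j-b$ and $\ell_j=d(y^j)$. The point $x^j$ minimizes $\mathcal L(\cdot,y^j)$, so
$$\ell_j=\mathcal L(x^j,y^j)=\mathcal L(x^j,y^{j-1})+\sigma_j\|v^j\|^2\ge\ell_{j-1}+\sigma_j\|v^j\|^2 .$$
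Together with (4), this verifies the hypotheses of Lemma 1. It remains to observe that
$$\rho F_\rho(s)\le\sum_j\sigma_jg(x^j)+\tfrac12\|y^k\|^2=\sum_j\sigma_j\Big(\ell_j-\frac{\sigma_j}2\|v^j\|^2\Big).$$

For (8), sample $y$ and $\ell$ at the points $j\rho/k$. Lemma 1 applies by (4), (5) and the Cauchy–Schwarz inequality. As $k\to\infty$, the quantity $S$ tends to $\frac1\rho\int_0^\rho\ell$, and (9) finishes the proof. $\square$

**Remark 1.**

(a) The primal iterates do not change if we subtract $\inf g$ from $g$ and project $b$ onto the range of $A$. So the bounds also hold for the smaller objective $g-\inf g+\rho(f-\min f)$.

(b) A mirror flow $\frac{d}{dt}\nabla h(x)=-\nabla f(x)$ solves (8), with $g$ the Bregman distance $D_h(\cdot,x(0))$. Thus its average minimizes $D_h(\cdot,x(0))+tf$ within the factor $C_*$ at every time $t$.

### 3.2 Seminorms

If $g$ is a seminorm, then $d(y)=-\langle b,y\rangle$ on the symmetric set $\{y:A^*y\in\partial g(0)\}$, and $d=-\infty$ elsewhere. This symmetry improves the constant. With Section 5 in mind, we allow it to hold only approximately.

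**Theorem 2.** *Let $y$ be a dual flow on $[0,\rho]$ for which $\delta:=-d(y(\rho))-d(-y(\rho))$ is finite. Then*
$$\frac1\rho\int_0^\rho\ell\le\frac98\inf F_\rho+\frac\delta{16}.$$
*If $g$ is a seminorm, then $\delta=0$ and every solution of (8) satisfies $F_\rho(s(\rho))\le\frac98\inf F_\rho$.*

*Proof.* Let $\rho=1$, $u\in\operatorname{dom}g$, $r=Au-b$ and $Y(t)=y(t)+y(1)$. The supergradient inequality at $y(t)$, tested at $-y(1)$, reads
$$\langle y'(t),Y(t)\rangle\le\ell(t)+\ell(1)+\delta.\tag{10}$$
Put $t_0=\frac3{16}$ and $z=t+\frac9{16}$, and introduce the weights
$$\nu(t)=\min\big\{\tfrac98,\ \max\{2-2t,\tfrac98-t\}\big\},\qquad\omega(t)=\Big(\frac9{16z^2}-1\Big)_+ .$$
The weight $\omega$ is supported on $[0,t_0]$ and has integral $\frac1{16}$.

Integrate $\ell\le g(u)+\langle r,y\rangle$ against the positive measure consisting of $-d\nu$ and an atom of mass $\nu(1)=\frac18$ at $t=1$. Integrate (10) against $\omega$. By (5), we get
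$$\tfrac98\ell(0)+\int_0^1\nu\|y'\|^2\le\tfrac98g(u)+\int_0^1\nu\langle r,y'\rangle,$$
$$\int_0^1\omega\langle y',Y\rangle\le\tfrac18\ell(0)+\int_0^1\Big(\tfrac1{16}+\int_t^1\omega\Big)\|y'\|^2+\tfrac\delta{16}.$$
Since $\int_0^1\ell=\ell(0)+\int_0^1(1-t)\|y'\|^2$, adding these inequalities yields
$$Q:=\tfrac98F_1(u)+\tfrac\delta{16}-\int_0^1\ell\ \ge\ \tfrac9{16}\|r\|^2+\int_0^1\big(M\|y'\|^2+\omega\langle y',Y\rangle-\nu\langle r,y'\rangle\big).\tag{11}$$
Here $M=\nu+t-\frac{17}{16}-\int_t^1\omega$. On the intervals $[0,\frac3{16}]$, $[\frac3{16},\frac7{16}]$, $[\frac7{16},\frac78]$, $[\frac78,1]$ it equals, respectively,
$$t/z,\qquad t+\tfrac1{16},\qquad\tfrac{15}{16}-t,\qquad\tfrac1{16}.$$
We must show that $Q\ge0$. Let $p=y(t_0)$ and $q=y(1)-p$.

*The interval $[0,t_0]$.* The function $B=\frac Mz+\frac\omega2=\frac1z-\frac9{32z^2}-\frac12$ satisfies $B'=-M/z^2$, $B(0)=\frac7{18}$ and $B(t_0)=\frac13$. Hence
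$$M\|Y'\|^2+\omega\langle Y',Y\rangle=M\|Y'-Y/z\|^2+(B\|Y\|^2)'.$$
So this interval contributes to the integral in (11) at least
$$\tfrac13\|2p+q\|^2-\tfrac7{18}\|p+q\|^2-\tfrac98\langle r,p\rangle\ \ge\ -\tfrac{729}{2176}\|r\|^2+\tfrac{45}{136}\langle r,q\rangle-\tfrac7{51}\|q\|^2,$$
where we minimized over $p$.

*The interval $[t_0,1]$.* With $\mu=\nu-\frac18$, direct integration gives
$$I=\int_{t_0}^1\frac1M=2+4\ln2,\qquad J=\int_{t_0}^1\frac\mu{2M}=\frac{1+\ln2}2,\qquad K=\int_{t_0}^1\frac{\mu^2}{4M}=\frac{193}{1536}+\frac{\ln2}4 .$$
By the Cauchy–Schwarz inequality, the contribution of this interval is
$$\int_{t_0}^1M\Big\|y'-\frac{\mu r}{2M}\Big\|^2-K\|r\|^2-\tfrac18\langle r,q\rangle\ \ge\ \frac{\|q-Jr\|^2}I-K\|r\|^2-\tfrac18\langle r,q\rangle .$$

Write $q=Jr+\xi$ and collect terms. Then $Q\ge c_1\|r\|^2+c_2\langle r,\xi\rangle+c_3\|\xi\|^2$ with
$$c_1=\tfrac{495}{2176}-K+\tfrac7{34}J-\tfrac7{51}J^2=0.0044\ldots,$$
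$$c_2=\tfrac7{34}-\tfrac{14}{51}J=-0.0265\ldots,\qquad c_3=\tfrac1I-\tfrac7{51}=0.0722\ldots$$
Since $c_2^2<0.001<4c_1c_3$, we have $Q\ge0$. The last claim of the theorem follows from (9). $\square$

### 3.3 Lower bounds

Below, $\delta_{\mathbb R^n_+}$ is the indicator function of the nonnegative orthant.

**Theorem 3.** *Let $\rho>0$. In each of the following cases there exist $n$, $A\in\mathbb R^{2\times n}$, $b\in\mathbb R^2$ and a solution $x(t)\ge0$ of (8) with $F_\rho(s(\rho))>C\min F_\rho$:*

*(i) $g=\|\cdot\|_1+\delta_{\mathbb R^n_+}$, and $C<C_*$ is arbitrary;*

*(ii) $g=\|\cdot\|_1$ and $C=1.12$.*

*In case (ii) one can also arrange that all entries of $A^*y(t)$ lie in $[-1,1)$ for every $t\in[0,\rho]$.*

*Proof.* Let $\rho=1$. We prescribe the speed of the dual flow and then build a matrix that produces it.

Fix $\kappa>0$ and a nonincreasing step function $v$ on $[0,1]$ with values $v_1>\dots>v_n\ge0$ on consecutive intervals $T_1,\dots,T_n$. We assume that $v$ takes the value $1$ and no value in $(0,1)$. For large $R$, split off $T_0=[0,\kappa/R^2]$ from $T_1$ and put $v_0=R$. Define $0=\phi_0<\dots<\phi_n\le\pi/2$ by $\cos\phi_i=v_i/R$, and let
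$$b=(-R,0),\qquad p_i=v_i(\cos\phi_i,\sin\phi_i),\qquad q_i=-b-p_i=R\sin\phi_i\,(\sin\phi_i,-\cos\phi_i).$$

Let $y(0)=0$ and $y'=p_l$ on $T_l$. We have
$$\langle q_i,p_l\rangle=Rv_l\sin\phi_i\sin(\phi_i-\phi_l).$$
So for $i\ge1$ the function $\langle q_i,y(t)\rangle$ increases from $0$ before $T_i$, equals a constant $\gamma_i>0$ on $T_i$, and is nonincreasing afterwards.

Let $A$ have the columns $-q_i/\gamma_i$, $i=1,\dots,n$. Put $x(t)=0$ on $T_0$ and $x(t)=\gamma_ie_i$ on $T_i$. Then $Ax-b=y'$. All entries of $-A^*y(t)$ are at most $1$, and the $i$-th equals $1$ on $T_i$. Hence $x$ solves (8) for the function $g$ in (i). It also solves (8) for $g=\|\cdot\|_1$, with the additional property claimed, provided that
$$\langle q_i,y(1)\rangle+\gamma_i>0\qquad\text{for all }i\ge1.\tag{12}$$

Now let $R\to\infty$. For fixed $t>0$ and $i\ge1$,
$$\ell(t)=-\langle b,y(t)\rangle\to\kappa+\int_0^tv^2,\qquad\langle q_i,y(t)\rangle=\ell(t)-\langle p_i,y(t)\rangle\to\kappa+\int_0^tv(v-v_i).$$
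In particular $\lim\gamma_i\ge\kappa$, and (12) holds for large $R$ if
$$2\kappa>\int_0^1v(v_1-v).\tag{13}$$
Since $x(t)\ge0$, (9) is an equality. Take $u=\gamma_ie_i$ for the index with $v_i=1$. Then $f(u)=\frac12$, and
$$\frac{F_1(s(1))}{F_1(u)}\to\frac{\kappa+\int_0^1(1-t)v^2}{\kappa+\int_0^1(v^2-v)+\frac12}.\tag{14}$$
Both profiles below are uniform limits of admissible step functions, so it suffices to evaluate (13) and (14) on them.

(i) Take $\nu,M$ from (6) with $\alpha=C_*$, and let
$$v=\frac\nu{2M}=\max\Big\{1,\frac{\alpha}{2(\alpha-1+t)}\Big\}.$$
Since $\nu=\alpha$ wherever $v\ne1$,
$$\int_0^1(1-t)v^2=\int_0^1\nu(v^2-v)+\int_0^1(\nu v-Mv^2)=\alpha\int_0^1(v^2-v)+\frac{\beta(\alpha)}2 .$$
As $\beta(C_*)=C_*$, the ratio (14) tends to $C_*$ when $\kappa\to0$.

(ii) Let $v$ equal $2$, $(2t+\frac18)^{-1}$, $1$ and $0$ on the four intervals with breakpoints $\frac3{16},\frac7{16},\frac{15}{16}$. Then
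$$\int_0^1 v=\tfrac78+\tfrac{\ln2}2,\qquad\int_0^1 v^2=\tfrac74,\qquad\int_0^1(1-t)v^2=\tfrac{175}{128}-\tfrac{\ln2}4 .$$
Condition (13) becomes $2\kappa>\ln2$. As $\kappa\downarrow\frac{\ln2}2$, the ratio (14) tends to $\frac8{11}\big(\frac{175}{128}+\frac{\ln2}4\big)=1.1203\ldots$ $\square$

## 4 The primal-dual algorithm

### 4.1 Connection with the Bregman iteration

PDA is known to be a method of multipliers with a proximal term; see [7, 13]. Put $r^j=Ax^j-b$ and $w^j=\sigma(r^1+\dots+r^j)$, with $w^0=0$. Induction in (2) gives $y^{j+1}=w^j+\sigma r^j$. Hence
$$x^j\in\operatorname{argmin}_x\Big\{\mathcal L(x,w^{j-1})+\sigma f(x)+\frac\sigma2\|x-x^{j-1}\|_H^2\Big\},\qquad w^j=w^{j-1}+\sigma r^j,\tag{15}$$
where $H=\frac1{\tau\sigma}I-A^*A\succeq0$ and $\|x\|_H^2=\langle Hx,x\rangle$. We study (15) for an arbitrary $H\succeq0$. The choice $H=0$ is (7) with a constant step.

The optimality condition for (15) is
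$$-A^*w^j-\sigma H(x^j-x^{j-1})\in\partial g(x^j).\tag{16}$$
It implies, for all $x$,
$$\mathcal L_j:=\mathcal L(x^j,w^j)\le\mathcal L(x,w^j)+\varepsilon_j(x),\qquad\varepsilon_j(x):=\frac\sigma2\big(\|x^{j-1}-x\|_H^2-\|x^j-x\|_H^2\big).\tag{17}$$
As in the proof of Theorem 1, with $\rho=\sigma k$,
$$\rho F_\rho(s^k)\le\sigma\sum_{j=1}^kg(x^j)+\tfrac12\|w^k\|^2\le\sigma\sum_{j=1}^k\mathcal L_j.\tag{18}$$

### 4.2 A nonasymptotic bound

The iterates of PDA oscillate and $\mathcal L_j$ need not increase, so Lemma 1 does not apply directly. We remove the oscillations by averaging the trajectory *backwards in time*, starting from the comparison point. The averaging is used only in the proof.

**Theorem 4.** *Let $(x^j)$ be generated by (15), $\rho=\sigma k$ and $u\in\operatorname{dom}g$. Let $\Delta$ be the diameter of $\{u,x^0,\dots,x^k\}$ in $\|\cdot\|_H$. Then for every $\eta\in[1/k,1]$,*
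$$F_\rho(s^k)\le C_*(1+2\eta)^2F_\rho(u)+\frac{9\rho\Delta^2}{\eta^2k^2}.$$

*Proof.* Put $\theta=1/(k\eta)\in(0,1]$, $h=\sigma/\theta=\eta\rho$ and $r=Au-b$. Starting from $u^k=u$ and $\gamma_k=g(u)$, define for $j=k,\dots,1$
$$u^{j-1}=\theta x^j+(1-\theta)u^j,\qquad\gamma_{j-1}=\theta g(x^j)+(1-\theta)\gamma_j .$$
By convexity, $0\le g(u^j)\le\gamma_j$. Set
$$v^j=Au^j-b,\qquad p^j=w^j+hv^j,\qquad\chi_j=\gamma_j+\langle w^j,v^j\rangle+\frac{h+\sigma}2\|v^j\|^2 .$$
From $v^{j-1}=\theta r^j+(1-\theta)v^j$ we get
$$p^{j-1}=p^j-\sigma v^j=\theta w^j+(1-\theta)p^j.\tag{19}$$
The same relation gives
$$\frac h2\|v^{j-1}\|^2-\sigma\langle r^j,v^{j-1}\rangle=\frac h2(1-\theta)^2\|v^j\|^2-\frac{\sigma\theta}2\|r^j\|^2$$
and $\|v^{j-1}\|^2\le\theta\|r^j\|^2+(1-\theta)\|v^j\|^2$. Substituting these and $w^{j-1}=w^j-\sigma r^j$ into the definition of $\chi_{j-1}$, we find
$$\chi_{j-1}\le\theta\mathcal L_j+(1-\theta)\chi_j-\frac{\sigma(1-\theta)}2\|v^j\|^2.\tag{20}$$

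*Growth of $\chi_j$.* Inequality (17) with $x=u^j$ gives
$$\mathcal L_j\le\chi_j-\frac{h+\sigma}2\|v^j\|^2+\varepsilon_j(u^j).\tag{21}$$
Combining this with (20), we obtain
$$\chi_j-\chi_{j-1}\ge\sigma\|v^j\|^2-\theta\varepsilon_j(u^j).\tag{22}$$

*Upper bound on $\chi_j$.* Let $Z_j=\chi_j-g(u)-\langle r,p^j\rangle$. By (19), (20) and (17) with $x=u$,
$$Z_{j-1}\le\theta\varepsilon_j(u)+(1-\theta)Z_j .$$
Since $Z_k=\frac{\sigma-h}2\|r\|^2\le0$, backward induction yields
$$Z_j\le\frac{\theta\sigma}2\|x^j-u\|_H^2\le\frac{\theta\sigma}2\Delta^2.\tag{23}$$

*The errors.* All $u^j$ lie in the convex hull of $u,x^1,\dots,x^k$, so $\|u^{j+1}-u^j\|_H\le\theta\Delta$. Therefore
$$\|x^j-u^{j+1}\|_H^2-\|x^j-u^j\|_H^2\le2\theta\Delta^2 .$$
Regrouping terms, we see that the sum of $\varepsilon_j(u^j)$ over any interval of indices is at most $E:=\sigma\Delta^2(\frac12+k\theta)$. Consequently the sequence $E_0=0$, $E_j=\max\{0,E_{j-1}+\varepsilon_j(u^j)\}$ stays in $[0,E]$. By (22) and (23), the numbers $\ell_j=\chi_j+\theta E_j$ satisfy
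$$\ell_j-\ell_{j-1}\ge\sigma\|v^j\|^2,\qquad\ell_j\le G+\langle r,p^j\rangle,\qquad G:=g(u)+\theta\sigma\Delta^2(1+k\theta).$$

*Conclusion.* The sequence $(p^j)$ starts at $p^0=hv^0$, and $\ell_0\ge\frac h2\|v^0\|^2$. We prepend the point $0$ with value $0$, and join it to $p^0$ by a step of length $2h$ and velocity $v^0/2$. The extended sequence satisfies the hypotheses of Lemma 1 with total length $(1+2\eta)\rho$, and the added step contributes a nonnegative term to $S$. By (18), (21) and Lemma 1 with $\alpha=C_*$,
$$F_\rho(s^k)\le\frac\sigma\rho\sum_{j=1}^k\Big(\ell_j-\frac\sigma2\|v^j\|^2\Big)+\frac Ek\le C_*(1+2\eta)\big(G+(1+2\eta)\rho f(u)\big)+\frac Ek .$$
The terms containing $\Delta$ add up to
$$\frac{\rho\Delta^2}{\eta^2k^2}\Big(C_*(1+2\eta)(1+\eta)+\eta+\frac{\eta^2}2\Big)\le\frac{9\rho\Delta^2}{\eta^2k^2}.\qquad\square$$

**Remark 2.** Suppose $\operatorname{dom}g$ has Euclidean diameter $D$ and contains $x^0$. For PDA, the last term in Theorem 4 is then at most $9D^2/(\eta^2\tau k)$, at every iteration of a single run.

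### 4.3 Sharpness

We now fix a point $\rho$ of the path and spend more and more iterations to reach it. For PDA, keeping $H$ fixed means keeping $\tau\sigma$ fixed.

**Theorem 5.** *Suppose that $g$ attains its minimum and $F_\rho$ is coercive. Fix $\rho$, $H$ and $x^0$, and for each $k$ run $k$ steps of (15) with $\sigma=\rho/k$. Then:*

*(i) $F_\rho(s^k)\le C_*\min F_\rho+O(k^{-2/3})$.*

*(ii) If $g$ is a seminorm, then $\limsup_kF_\rho(s^k)\le\frac98\min F_\rho$.*

*(iii) For the problems of Theorem 3, $F_\rho(s^k)\to F_\rho(s(\rho))$. Hence $C_*$ cannot be lowered in (i), and $\frac98$ cannot be replaced by $1.12$ in (ii).*

*Proof.* All implicit constants below are independent of $k$ and of $j\le k$. Let $\bar x\in\operatorname{argmin}g$ and $\xi^j=x^j-x^{j-1}$.

(i) By (16) and the monotonicity of $\partial g$,
$$\langle r^{j+1},r^{j+1}-r^j\rangle+\langle H\xi^{j+1},\xi^{j+1}-\xi^j\rangle\le0 .$$
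So $\|r^j\|^2+\|\xi^j\|_H^2$ is nonincreasing for $j\ge1$. Comparing $x^1$ with $\bar x$ in (15) shows that its first value is at most $2f(\bar x)+\|\bar x-x^0\|_H^2$.

Thus $r^j$, $w^j$ and $\|\xi^j\|_H$ are bounded, and $\|x^j-\bar x\|_H=O(k)$. It follows that
$$\varepsilon_j(\bar x)\le\sigma\|\xi^j\|_H\|x^{j-1}-\bar x\|_H=O(1),$$
and (17) gives $g(x^j)=O(1)$. By coercivity of $F_\rho$, the iterates are bounded uniformly in $k$. Now apply Theorem 4 with $u\in\operatorname{argmin}F_\rho$ and $\eta=k^{-2/3}$.

(ii) Let $w_k(t)$ and $\Gamma_k(t)$ be the piecewise linear functions with values $w^j$ and $\sigma\sum_{i=1}^jg(x^i)$ at $t=j\sigma$. They are uniformly Lipschitz. Let $(y,\Gamma)$ be any subsequential uniform limit, and let $t$ be a point where both functions are differentiable.

Multiply (17) by $\sigma$ and sum over the grid points of a time interval. The errors telescope to $O(\sigma^2)$. Passing to the limit and shrinking the interval to $t$, we get $\Gamma'+\langle y,y'\rangle\le\mathcal L(x,y)$ for every $x$, that is,
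$$\Gamma'+\langle y,y'\rangle\le d(y).$$
In the same way, $g(x^j)+\langle p,r^j\rangle\ge d(p)$ gives
$$\Gamma'+\langle p,y'\rangle\ge d(p)\qquad\forall p.$$
These two inequalities imply $\Gamma'+\langle y,y'\rangle=d(y)$ and $y'\in\partial d(y)$. So $y$ is the dual flow. By its uniqueness the whole sequence converges, and
$$\Gamma_k(\rho)+\tfrac12\|w^k\|^2\to\int_0^\rho\ell.\tag{24}$$
Claim (ii) follows from (18) and Theorem 2.

(iii) These problems satisfy the assumptions of the theorem, and for them (9) is an equality. By (24), it suffices to prove that $\rho g(s^k)=\Gamma_k(\rho)+o(1)$. This is immediate in case (i) of Theorem 3, where $g$ is affine on its domain.

In case (ii), by compactness there is $c>0$ such that for all $x$ and $t\in[0,\rho]$,
$$\mathcal L(x,y(t))-\ell(t)=\|x\|_1+\langle A^*y(t),x\rangle\ge c\|x_-\|_1,$$
where $x_-$ is the negative part of $x$. Take $x=x^j$ on the $j$-th time interval and integrate:
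$$c\,\sigma\sum_j\|x^j_-\|_1\le\Gamma_k(\rho)+\int_0^\rho\langle y,w_k'\rangle-\int_0^\rho\ell .$$
Since $w_k'\rightharpoonup y'$ in $L^2$, the right-hand side tends to zero by (24). Finally,
$$\Gamma_k(\rho)\ge\rho\|s^k\|_1\ge\Gamma_k(\rho)-2\sigma\sum_j\|x_-^j\|_1 .\qquad\square$$

## 5 Diagonal linear networks

A diagonal linear network writes $x=p\circ q$ as a coordinatewise product and runs the gradient flow of $f(p\circ q)$:
$$p'=-q\circ\nabla f(x),\qquad q'=-p\circ\nabla f(x),\qquad(p,q)(0)=\sqrt\varepsilon\,(p^0,q^0).\tag{25}$$
We use the initialization and time scale of [3]: $|p^0_i|\ne|q^0_i|$ for all $i$, and $N=\frac12\ln\frac1\varepsilon$. As before, $s(t)$ is the time average of $x$.

**Theorem 6.** *Let $F_\rho=\|\cdot\|_1+\rho f$. For all $A$, $b$ and $\rho>0$, the solution of (25) satisfies, as $\varepsilon\to0$,*
$$F_\rho\big(s(N\rho)\big)\le\frac98\min F_\rho+O(1/N).$$

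*Proof.* We use the known mirror flow form of (25) [3, 19]. Let $y(t)=\int_0^t(Ax-b)$ and $\xi=-A^*y$. Since $(p\pm q)'=\pm(p\pm q)\circ\xi'$, we have
$$x_i=\varepsilon\big(a_i^+e^{2\xi_i}-a_i^-e^{-2\xi_i}\big),\qquad a_i^\pm=\tfrac14(p_i^0\pm q_i^0)^2>0.\tag{26}$$
That is, $x=\nabla\varphi(\xi)$ for
$$\varphi(\xi)=\frac\varepsilon2\sum_i\big[a_i^+(e^{2\xi_i}-1)+a_i^-(e^{-2\xi_i}-1)\big].$$
So $x$ solves (8) with the conjugate $g_\varepsilon=\varphi^*$, which is nonnegative because $\varphi(0)=0$. The corresponding dual function is $d(y)=-\langle b,y\rangle-\varphi(-A^*y)$.

For $\varepsilon\le1$, there are positive constants $c,c'$ independent of $\varepsilon$ such that
$$c\sum_ie^{2(|\xi_i|-N)}-c'\le\varphi(\xi)\le c'\sum_ie^{2(|\xi_i|-N)} .$$
The upper bound, used at $\xi=N\operatorname{sign}x$, gives $g_\varepsilon(x)\ge N\|x\|_1-O(1)$ uniformly in $x$. The lower bound gives $g_\varepsilon(u)\le N\|u\|_1+O(1)$ for each fixed $u$.

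Let $T=N\rho$. The loss $f(x(t))$ is nonincreasing, so $Ax(t)=O(1)$ and $y(T)=O(N)$. By (8),
$$g_\varepsilon(x(T))\le g_\varepsilon(0)-\langle y(T),Ax(T)\rangle=O(N).$$
Hence $x(T)=O(1)$, and (26) shows that $e^{2(|\xi_i(T)|-N)}=O(1)$. The quantity $\delta$ of Theorem 2 equals $\varphi(\xi(T))+\varphi(-\xi(T))$, so it is bounded.

Apply (9) and Theorem 2 on $[0,T]$, with $u\in\operatorname{argmin}F_\rho$:
$$g_\varepsilon(s(T))+N\rho f(s(T))\le\tfrac98\big(g_\varepsilon(u)+N\rho f(u)\big)+O(1).$$
Dividing by $N$ gives the claim. $\square$

## 6 Anchoring

The loss in Theorem 5 can be reduced with no extra matrix-vector products per iteration. For $a>1$ put $\theta_k=\frac a{k+a}$ and $\rho_k=\frac{\sigma(k+a-1)}a$. Starting from $s^0=x^0\in\operatorname{dom}g$, consider
$$\begin{aligned}\tilde x^k&=\frac{kx^k+(a-1)x^0}{k+a-1}\\z^k&=\theta_k\tilde x^k+(1-\theta_k)s^k\\x^{k+1}&=\operatorname{prox}_{\tau g}\big(\tilde x^k-\tau\rho_{k+1}\nabla f(z^k)\big)\\s^{k+1}&=\theta_kx^{k+1}+(1-\theta_k)s^k.\end{aligned}\tag{27}$$
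With $a=1$ and $\tilde x^k=x^k$, this is the Tseng form of PDA found in [12]. The first line is an anchor in the sense of Halpern [10]. Anchored PDA is used in [11], and the relation between anchoring and Tikhonov regularization is discussed, for instance, in [8]. What we add is a bound on the penalized objective.

**Theorem 7.** *If $\tau\sigma L\le1$, then for all $k\ge1$ and $u\in\operatorname{dom}g$,*
$$F_{\rho_k}(s^k)\le g(u)+\frac{a^2}{a^2-1}\rho_kf(u)+\frac{a\|u-x^0\|^2}{2\tau(k+a-1)}.$$

*Proof.* Write $\theta=\theta_k$, $F=F_{\rho_{k+1}}$ and $c_k=\frac a{2\tau(k+a-1)}$. Then $\theta\rho_{k+1}=\sigma$ and $c_{k+1}=\frac\theta{2\tau}$. The linearization of $f$ at $z^k$ is $l(x)=f(x)-\frac12\|A(x-z^k)\|^2$. Since $s^{k+1}-z^k=\theta(x^{k+1}-\tilde x^k)$,
$$\rho_{k+1}f(s^{k+1})\le\rho_{k+1}l(s^{k+1})+c_{k+1}\|x^{k+1}-\tilde x^k\|^2 .$$
As in [18], we combine this with the convexity of $g$ and the fact that $x^{k+1}$ minimizes the strongly convex function $g+\rho_{k+1}l+\frac1{2\tau}\|\cdot-\tilde x^k\|^2$. We also use
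$$(1-\theta)\|A(s^k-z^k)\|^2+\theta\|A(u-z^k)\|^2\ge\theta(1-\theta)\|A(s^k-u)\|^2 .$$
The result is
$$\begin{aligned}F(s^{k+1})-F(u)\le{}&(1-\theta)\Big(F(s^k)-F(u)-\frac\sigma2\|A(s^k-u)\|^2\Big)\\&+c_{k+1}\big(\|u-\tilde x^k\|^2-\|u-x^{k+1}\|^2\big).\end{aligned}\tag{28}$$

Now $F=F_{\rho_k}+\frac\sigma af$. Maximizing over $A(s^k-u)$ shows that
$$\frac\sigma a\big(f(s^k)-f(u)\big)-\frac\sigma2\|A(s^k-u)\|^2\le\frac{\sigma f(u)}{a(a-1)}.$$
Moreover,
$$\frac{(1-\theta)\sigma}{a(a-1)}\le\frac{\sigma+(1-\theta)\sigma/a}{a^2-1}=\frac{\rho_{k+1}-(1-\theta)\rho_k}{a^2-1},$$
and by convexity of the squared norm,
$$c_{k+1}\big(\|u-\tilde x^k\|^2-\|u-x^0\|^2\big)\le(1-\theta)c_k\big(\|u-x^k\|^2-\|u-x^0\|^2\big).$$
Substituting these into (28), we see that
$$\Psi_k=F_{\rho_k}(s^k)-F_{\rho_k}(u)-\frac{\rho_kf(u)}{a^2-1}+c_k\big(\|u-x^k\|^2-\|u-x^0\|^2\big)$$
satisfies $\Psi_{k+1}\le(1-\theta_k)\Psi_k$. Since $\theta_0=1$, we conclude that $\Psi_k\le0$ for $k\ge1$. $\square$

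## 7 Conclusion and further research

The interpretation of PDA as a penalty method is quantitatively correct at every point of the path. Under the assumptions of Theorem 5, its worst limiting factor is exactly $C_*$. All our bounds concern objective values, and we make no claim about the distance from $s^k$ to the path. Several questions are left open:

1. What is the exact constant for seminorms? We have only placed it in $(1.12,\,1.125]$.
2. Is the order $k^{-2/3}$ in Theorem 5 optimal?
3. What is the optimal factor for the anchored scheme (27)? Theorem 7 gives only an upper bound.
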